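# A Short Convergence Proof for the Inertial Sub-Gradient Extra-Gradient Method with Stepsizes Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of weak convergence for the inertial sub-gradient extra-gradient method of Rehman, Kumam, Kumam, Shutaywi and Jirakitpuwapat. The setting is a solvable pseudo-monotone equilibrium problem in a real Hilbert space, under the usual Lipschitz-type, convexity and semicontinuity conditions. We cover their whole parameter range and every stepsize sequence that obeys their upper bound and stays away from zero. The original proof also needs this lower bound, but the printed stepsize formula does not supply it: a one-dimensional example shows that the theorem is false if that formula is taken literally. Our simplification is a single nonnegative energy, which replaces the three stages of the usual inertial analysis. It also removes the assumption that the inertial parameters are non-decreasing.

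**Keywords:** sub-gradient extra-gradient method; pseudo-monotone equilibrium problems; inertial methods; weak convergence; Hilbert spaces

## 1. Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems in the sense of Blum, Muu and Oettli [1,2], a formulation that goes back to the minimax inequality of Fan [3]. For pseudo-monotone bifunctions, a standard solution technique is the extra-gradient method, which takes two proximal steps per iteration [4,5]. For variational inequalities, Censor, Gibali and Reich [6] showed that the second step may be taken over a half-space. Hieu [7] and Dadashi, Iyiola and Shehu [8] adapted this device to equilibrium problems.

Inertial methods originate with Polyak [9], and their analysis for monotone operators with Alvarez and Attouch [10]. Rehman et al. [11] added inertia to the method of [8]; their main result, [11, Theorem 1], asserts weak convergence to a solution. Related methods appear in [12,13].

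The usual analysis of variable inertia follows [10] and has three stages:

1. An energy of indefinite sign is shown to decrease, using the monotonicity of the inertial parameters.
2. A separate argument bounds this energy from below, which makes the squared increments summable.
3. A second summation, applied to positive parts, shows that the distance to each solution converges.

This is the route of [11] and of the general treatments [14–16]. The most economical version we know is that of Maulén, Fierro and Peypouquet [15, Lemma 2 and Theorem 4], which shortens the second stage but keeps all three. Malitsky and Tam [17] use a different technique for constant inertia in another splitting method. Attouch and Cabot [18] treat general inertial sequences under other conditions.

In this study, we merge the three stages into one inequality. The use of positive parts is due to [10]. What appears to be new is to place the squared increment inside the positive part and to make the result a term of the energy. The energy is then nonnegative by definition, it decreases whether or not the inertial parameters are monotone, and its limit gives the limit of the distance. The rest of the proof is the classical extra-gradient estimate [5,7], which needs no stepsize formula, and Opial's argument [19].

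The statement in [11] needs one correction. Its stepsizes are justified by a result that places them in a fixed interval $(\varrho\mu,\sigma)$ with $\varrho\mu>0$, and its proof depends on a positive lower bound. The explicit formula printed in the algorithm does not respect that bound, and with that formula the theorem is false. We therefore prove the theorem for all stepsizes that are at most $\sigma$ and bounded away from zero. Remark 1 compares the two statements precisely.

Section 2 fixes the assumptions and proves the inertial lemma. Section 3 proves the convergence theorem, and Section 4 applies it to variational inequalities. Section 5 gives the counterexample to the printed formula.

## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $\mathbb E$. We write $\rightharpoonup$ for weak convergence and $[q]_+=\max\{q,0\}$. We often use

$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2. \tag{1}$$

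**Definition 1.** *For $f:\mathbb E\times\mathbb E\to\mathbb R$, the solution set of the equilibrium problem is*

$$EP(f,K)=\{p\in K: f(p,y)\ge0\ \text{ for all } y\in K\}.$$

**Definition 2.** *The subdifferential of a convex function $g:\mathbb E\to\mathbb R$ at $x$, and the normal cone of a convex set $C$ at $x\in C$, are*

$$\partial g(x)=\{\omega:\langle\omega,y-x\rangle\le g(y)-g(x)\ \ \forall y\in\mathbb E\},\qquad N_C(x)=\{z:\langle z,y-x\rangle\le0\ \ \forall y\in C\}.$$

*The subdifferential of $f(u,\cdot)$ at $v$ is denoted by $\partial_2f(u,v)$.*

The following textbook fact [20] is needed only to know that the iterates exist. If $g$ is convex and subdifferentiable on $\mathbb E$, and $C$ is nonempty, closed and convex, then $g+\frac12\|t-\cdot\|^2$ has a unique minimizer $x$ on $C$, and $t-x\in\partial g(x)+N_C(x)$.

The first two lemmas are classical. We include their proofs for completeness.

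**Lemma 1.** *Let $g$ be convex on a convex set $C$, and let $x$ minimize $g+\frac12\|t-\cdot\|^2$ on $C$. Then*

$$\|x-y\|^2+\|x-t\|^2\le\|t-y\|^2+2\big(g(y)-g(x)\big),\quad\forall y\in C.$$

**Proof.** Comparing $x$ with $x+s(y-x)$ for $s\in(0,1]$ gives

$$\langle t-x,y-x\rangle\le g(y)-g(x)+\tfrac s2\|y-x\|^2.$$

Let $s\to0$ and apply (1). □

**Lemma 2** (Opial [19]). *Let $\emptyset\ne S\subset\mathbb E$. Suppose that $\|u_n-p\|$ converges for each $p\in S$ and that $S$ contains every weak sequential cluster point of $\{u_n\}$. Then $\{u_n\}$ converges weakly to a point of $S$.*

**Proof.** The sequence is bounded, so it suffices to show that any two cluster points $p,q$ coincide. Since $\|u_n-q\|^2-\|u_n-p\|^2$ converges, so does $\langle u_n,p-q\rangle$. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

The next lemma is the entire analysis of the inertial term.

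**Lemma 3.** *Let $0\le\vartheta_n\le\vartheta<1$, and let $\lambda>0$ satisfy $\delta:=\lambda(1-\vartheta)^2-\vartheta(1+\vartheta)>0$. Let $p\in\mathbb E$, $\{u_n\}\subset\mathbb E$ and $t_n=u_n+\vartheta_n(u_n-u_{n-1})$. If*

$$\|u_{n+1}-p\|^2+\lambda\|u_{n+1}-t_n\|^2\le\|t_n-p\|^2,\quad\forall n\ge1, \tag{2}$$

*then $\sum_n\|u_n-u_{n-1}\|^2<\infty$ and $\|u_n-p\|$ converges.*

**Proof.** Put $\gamma=\lambda(1-\vartheta)$ and

$$a_n=\|u_n-p\|^2,\qquad d_n=\|u_n-u_{n-1}\|^2,\qquad b_n=a_n-a_{n-1}+\gamma d_n.$$

By (1),

$$\|t_n-p\|^2=a_n+\vartheta_n(a_n-a_{n-1})+\vartheta_n(1+\vartheta_n)d_n. \tag{3}$$

Since $u_{n+1}-u_n=\vartheta_n(u_n-u_{n-1})+(1-\vartheta_n)\frac{u_{n+1}-t_n}{1-\vartheta_n}$ and $\frac{\gamma}{1-\vartheta_n}\le\lambda$, convexity of $\|\cdot\|^2$ gives

$$\gamma d_{n+1}\le\gamma\vartheta_nd_n+\lambda\|u_{n+1}-t_n\|^2. \tag{4}$$

The sum of (2), (3) and (4) is $b_{n+1}\le\vartheta_nb_n+\vartheta_n(1+\vartheta_n)d_n$. This gives the first inequality below, and the definition of $b_n$ gives the second:

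$$[b_{n+1}]_+\le\vartheta[b_n]_++\vartheta(1+\vartheta)d_n,\qquad a_n\le a_{n-1}+[b_n]_+-\gamma d_n.$$

Adding $1-\vartheta$ times the second to the first, we obtain

$$\Psi_{n+1}\le\Psi_n-\delta d_n,\qquad\text{where}\quad\Psi_n:=(1-\vartheta)a_{n-1}+[b_n]_+\ge0. \tag{5}$$

Thus $\Psi_n$ converges, $\{a_n\}$ is bounded and $\sum_n d_n<\infty$. Since $|a_n-a_{n-1}|\le\sqrt{d_n}\,(\sqrt{a_n}+\sqrt{a_{n-1}})$, it follows that $b_n\to0$. Hence $(1-\vartheta)a_{n-1}=\Psi_n-[b_n]_+$ converges. □

**Assumption 1.** *The bifunction $f:\mathbb E\times\mathbb E\to\mathbb R$ has the following properties.*

- **($f_1$)** *For $u,v\in K$, we have $f(v,v)=0$, and $f(u,v)\ge0$ implies $f(v,u)\le0$ (pseudo-monotonicity).*
- **($f_2$)** *There are $c_1,c_2>0$ such that, for all $u,v,w\in\mathbb E$,*
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2.$$
- **($f_3$)** *If $\{x_n\}\subset K$ and $x_n\rightharpoonup z$, then $\limsup_nf(x_n,y)\le f(z,y)$ for all $y\in K$.*
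- **($f_4$)** *For each $u\in\mathbb E$, the function $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$.*

## 3. The Inertial Sub-Gradient Extra-Gradient Method and Its Convergence Analysis

We state the method of [11] with the stepsize rule left open.

---

**Algorithm 1** (Inertial sub-gradient extra-gradient method)

**Initialization:** Take $u_{-1},u_0\in\mathbb E$, $\zeta_0>0$, and parameters satisfying

$$0\le\vartheta_n\le\vartheta<\tfrac13,\qquad 0<\mu<\sigma<\min\Big\{\frac{1-3\vartheta}{(1-\vartheta)^2},\frac1{2c_1},\frac1{2c_2}\Big\}. \tag{6}$$

**Iterative steps:** For $n=0,1,2,\dots$, proceed as follows.

**Step 1:** Put $t_n=u_n+\vartheta_n(u_n-u_{n-1})$ and

$$v_n=\arg\min_{y\in K}\Big\{\zeta_nf(t_n,y)+\tfrac12\|t_n-y\|^2\Big\}.$$

Stop if $v_n=t_n$. Otherwise take $\omega_n\in\partial_2f(t_n,v_n)$ with $t_n-\zeta_n\omega_n-v_n\in N_K(v_n)$, so that

$$K\subset\Pi_n:=\{z\in\mathbb E:\langle t_n-\zeta_n\omega_n-v_n,z-v_n\rangle\le0\}.$$

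**Step 2:** Put

$$u_{n+1}=\arg\min_{y\in\Pi_n}\Big\{\mu\zeta_nf(v_n,y)+\tfrac12\|t_n-y\|^2\Big\},$$

and choose any $\zeta_{n+1}\in(0,\sigma]$.

---

**Remark 1.** The bounds (6) are those of [11], where $\{\vartheta_n\}$ must in addition be non-decreasing. The other differences are as follows.

(i) *Stepsizes.* The formula printed in [11] is

$$\zeta_{n+1}=\min\Big\{\sigma,\frac{\mu f(v_n,u_{n+1})}{f(t_n,u_{n+1})-f(t_n,v_n)-c_1\|t_n-v_n\|^2-c_2\|u_{n+1}-v_n\|^2+1}\Big\}. \tag{7}$$

In [11, Remark 2], this update is justified by [11, Corollary 1], which provides a stepsize in $(\varrho\mu,\sigma)$ for a fixed $\varrho\in(0,1)$. The proof there needs a positive lower bound to pass from its Equation (34) to (35), and from (38) to (39). We state this bound as a hypothesis, and Section 5 shows that it cannot simply be omitted.

(ii) *Domain in $(f_4)$.* In [11] this condition is written on $K$. However, $t_n$ and $u_{n+1}$ may lie outside $K$, and Equations (5) and (12) of [11] use it at such points. We state it on $\mathbb E$ accordingly.

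(iii) *Choice of $\omega_n$.* The inclusion $K\subset\Pi_n$ is used tacitly in Equation (7) of [11]. It is equivalent to our choice of $\omega_n$, which is the standard one (see [13]).

(iv) *The limit.* The conclusion in [11] is worded for each solution $u^*$. Since weak limits are unique, we read it as convergence to some solution.

We first check the stopping rule and then estimate one iteration.

**Lemma 4.** *Under Assumption 1, if $v_n=t_n$, then $t_n\in EP(f,K)$.*

**Proof.** We have $t_n\in K$, and Lemma 1 with $x=t=t_n$ gives $f(t_n,y)\ge f(t_n,t_n)=0$ for all $y\in K$. □

**Lemma 5.** *Let Assumption 1 hold and put $\kappa=\mu(1-2c_1\sigma)>0$. For all $n\ge1$ and $y\in K$,*

$$\|u_{n+1}-y\|^2+(1-\mu)\|u_{n+1}-t_n\|^2+\kappa\|t_n-v_n\|^2\le\|t_n-y\|^2+2\mu\zeta_nf(v_n,y). \tag{8}$$

**Proof.** Write $t,v,u,\zeta$ for $t_n,v_n,u_{n+1},\zeta_n$. We use in turn $u\in\Pi_n$, the subgradient inequality, and $(f_2)$ together with $\zeta\le\sigma<\frac1{2c_2}$:

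$$\begin{aligned}
2\langle t-v,u-v\rangle&\le2\zeta\langle\omega_n,u-v\rangle\le2\zeta\big(f(t,u)-f(t,v)\big)\\
&\le2\zeta f(v,u)+2c_1\sigma\|t-v\|^2+\|u-v\|^2.
\end{aligned}$$

Expanding the left side by (1) and multiplying by $\mu$ gives

$$\kappa\|t-v\|^2-\mu\|u-t\|^2\le2\mu\zeta f(v,u). \tag{9}$$

Since $y\in K\subset\Pi_n$, Lemma 1 gives

$$\|u-y\|^2+\|u-t\|^2\le\|t-y\|^2+2\mu\zeta\big(f(v,y)-f(v,u)\big). \tag{10}$$

The sum of (9) and (10) is (8). □

**Theorem 1.** *Let Assumption 1 hold and let $EP(f,K)\ne\emptyset$. Suppose that Algorithm 1 does not stop and that $\inf_n\zeta_n>0$. Then $\{u_n\}$, $\{t_n\}$ and $\{v_n\}$ converge weakly to the same point of $EP(f,K)$.*

**Proof.** Let $p\in EP(f,K)$. By $(f_1)$ we have $f(v_n,p)\le0$, so (8) implies (2) with $\lambda=1-\mu$. By (6), $\lambda>0$ and

$$\delta=(1-\mu)(1-\vartheta)^2-\vartheta(1+\vartheta)=1-3\vartheta-\mu(1-\vartheta)^2>0.$$

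Lemma 3 shows that $\|u_n-p\|$ converges and that $u_n-u_{n-1}\to0$. Hence $\{u_n\}$ is bounded, $t_n-u_n\to0$ and $t_n-u_{n+1}\to0$. For each $y\in K$, inequality (8) now gives

$$\kappa\|t_n-v_n\|^2-2\mu\zeta_nf(v_n,y)\le\|t_n-y\|^2-\|u_{n+1}-y\|^2\longrightarrow0. \tag{11}$$

Taking $y=p$ shows that $t_n-v_n\to0$. Dropping the first term of (11) and using $\inf_n\zeta_n>0$ shows that

$$\liminf_{n\to\infty}f(v_n,y)\ge0,\quad\forall y\in K. \tag{12}$$

Suppose that $u_{n_k}\rightharpoonup z$. Then $v_{n_k}\rightharpoonup z$, and $z\in K$ because $K$ is weakly closed. By $(f_3)$ and (12), $f(z,y)\ge0$ for all $y\in K$, so $z\in EP(f,K)$. By Lemma 2, $\{u_n\}$ converges weakly to a solution. Since $t_n-u_n\to0$ and $t_n-v_n\to0$, the other two sequences have the same weak limit. □

In particular, the stepsizes on which the argument of [11] relies are all covered.

**Corollary 1.** *Let Assumption 1 hold, let $EP(f,K)\ne\emptyset$ and fix $\varrho\in(0,1)$. If $\zeta_n\in[\varrho\mu,\sigma]$ for all $n\ge1$, then Algorithm 1 either stops at a solution or generates three sequences converging weakly to the same solution. This applies, for instance, when $\zeta_{n+1}$ is the larger of $\varrho\mu$ and the right side of (7), with $\zeta_{n+1}=\varrho\mu$ if the denominator vanishes.*

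**Proof.** Apply Lemma 4 and Theorem 1. □

## 4. Application to Variational Inequality Problems

Let $G:\mathbb E\to\mathbb E$ be $L$-Lipschitz continuous with $L>0$, and put $f(u,v)=\langle G(u),v-u\rangle$. Then $EP(f,K)$ is the solution set $VI(G,K)$ of the variational inequality. Condition $(f_4)$ is clear. Condition $(f_2)$ holds with $c_1=c_2=L/2$, because

$$f(u,w)-f(u,v)-f(v,w)=\langle G(u)-G(v),w-v\rangle.$$

Here $\omega_n=G(t_n)$, and the two steps of Algorithm 1 are metric projections:

$$v_n=P_K\big(t_n-\zeta_nG(t_n)\big),\qquad u_{n+1}=P_{\Pi_n}\big(t_n-\mu\zeta_nG(v_n)\big).$$

**Corollary 2.** *Let $G$ and $f$ be as above, with $VI(G,K)\neq\emptyset$. Assume one of the following:*

(i) *$f$ is pseudo-monotone on $K$ and satisfies $(f_3)$;*

(ii) *$G$ is monotone on $K$, that is, $\langle G(u)-G(v),u-v\rangle\ge0$ for all $u,v\in K$.*

*If Algorithm 1 does not stop and $\inf_n\zeta_n>0$, then $\{u_n\}$, $\{t_n\}$ and $\{v_n\}$ converge weakly to the same point of $VI(G,K)$.*

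**Proof.** Case (i) is Theorem 1. In case (ii), condition $(f_1)$ holds, and we replace the single use of $(f_3)$ by Minty's argument, as in [11]. If $v_{n_k}\rightharpoonup z\in K$, then monotonicity and (12) give

$$\langle G(y),y-z\rangle=\lim_k\langle G(y),y-v_{n_k}\rangle\ge\liminf_kf(v_{n_k},y)\ge0,\quad\forall y\in K.$$

Replace $y$ by $z+s(y-z)$, divide by $s\in(0,1]$ and let $s\to0$. This gives $\langle G(z),y-z\rangle\ge0$ for all $y\in K$. □

## 5. A Counterexample to the Printed Stepsize Formula

We show that [11, Theorem 1] fails when (7) is used without a safeguard. Let $\mathbb E=K=\mathbb R$ and $f(u,v)=u(v-u)$. Then $f(u,v)+f(v,u)=-(u-v)^2$, Assumption 1 holds with $c_1=c_2=\frac12$, and $EP(f,K)=\{0\}$. Take

$$u_{-1}=u_0=1,\qquad\vartheta=\mu=\tfrac14,\qquad\sigma=\zeta_0=\tfrac13,$$

and any sequence $\vartheta_n\in[0,\frac14]$, for example a constant one. Condition (6) holds, since the minimum there equals $\frac49$.

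Put $s_n=u_{n-1}-u_n$. We claim that under (7) the algorithm never stops and

$$0<\zeta_n\le3^{-n-1},\qquad0\le s_n\le3^{-n},\qquad\forall n\ge0. \tag{13}$$

These bounds hold for $n=0$. If they hold up to the index $n$, then

$$1\ge u_n\ge t_n=1-\sum_{k=1}^ns_k-\vartheta_ns_n\ge\tfrac12+\tfrac12\,3^{-n}-\tfrac14\,3^{-n}>\tfrac12.$$

The algorithm gives $v_n=(1-\zeta_n)t_n\neq t_n$, $\Pi_n=\mathbb R$ and $u_{n+1}=t_n-\frac14\zeta_nv_n$. Therefore

$$0<v_n<u_{n+1}<t_n\le1,\qquad t_n-v_n\le\zeta_n.$$

The numerator in (7) is $\frac14v_n(u_{n+1}-v_n)$, which lies in $(0,\frac14\zeta_n]$. The denominator is

$$t_n(u_{n+1}-v_n)-\tfrac12(t_n-v_n)^2-\tfrac12(u_{n+1}-v_n)^2+1\ge1-\zeta_n^2\ge\tfrac89.$$

Hence $0<\zeta_{n+1}\le\frac9{32}\zeta_n\le3^{-n-2}$. Moreover,

$$0\le s_{n+1}=\vartheta_ns_n+\tfrac14\zeta_nv_n\le\big(\tfrac14+\tfrac1{12}\big)3^{-n}=3^{-n-1}.$$

This proves (13). Thus $u_n\ge t_n>\frac12$ and $v_n>\frac13$ for every $n$, and none of the three sequences converges to the unique solution $0$.

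**Remark 2.** The loss of the lower bound is not peculiar to this example. In the setting of Corollary 2, suppose that (7) produced an infinite run with $\inf_n\zeta_n>0$. By the proof of Theorem 1, the iterates would be bounded, with $t_n-v_n\to0$ and $u_{n+1}-v_n\to0$. The numerator in (7) would then tend to $0$ and the denominator to $1$, a contradiction. To secure the lower bound, the formula itself must therefore be changed, for instance as in Corollary 1.

## 6. Conclusions

Under Assumption 1, for solvable problems and stepsizes bounded away from zero, weak convergence of the method of [11] follows from the one-step estimate (8), the energy inequality (5) and Opial's argument. The proof needs no separate lower estimate for the energy, no Alvarez–Attouch summation lemma, no stepsize selection lemma and no monotonicity of the inertial parameters. With the printed formula (7) the theorem is false, and truncating that formula from below at $\varrho\mu$ restores it. Since Lemma 3 does not involve the bifunction, it applies to any inertial iteration that satisfies (2) with $\delta>0$.
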